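# Generator Cubature for Nonlinear Gaussian Filtering: Dimension-Free Upper and Lower Bounds for the Predict Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian continuous-discrete filter must predict the mean and covariance of a stochastic differential equation (SDE) over an interval $\tau$, starting from a law $\mathcal N(\bar x,P)$. For smooth, globally Lipschitz vector fields, Snow, Waxman and Levine proved that degree-$m$ Wiener-space cubature does this with error $\varepsilon+O(\tau^{(m+1)/2})$, where the sigma-point error $\varepsilon$ is not estimated. We construct a derivative-free predict step which uses $O(n)$ evaluations of the coefficients and, for bounded $\tau$, has total error at most $C\tau\,[T(n)+(\tau+\operatorname{tr}P)^{\ell/2}]$. Here $T(n)$ is an explicit tail sum formed from $\tau$ and the eigenvalues of $P$. We assume a $C^\ell$ drift and diffusion matrix ($\ell\ge3$), polynomially bounded derivatives, and a one-sided growth condition. The constant depends on these bounds and polynomially on $\|\bar x\|$ and $\operatorname{tr}P$, but not on the dimensions. If $\tau+\operatorname{tr}P\le1$, every deterministic method with $n$ evaluations has worst-case error at least $c\tau T(n)$. The second term is also necessary when $n$ is small compared with a fixed power of an effective dimension. For $m\ge3$, under the original hypotheses and at the original order of cost, the exponent $(m+1)/2$ improves to $(m+2)/2$. One more polynomially bounded derivative of the Itô drift gives $(m+3)/2$.

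## 1 Introduction

In continuous-discrete filtering, a hidden state follows an SDE and is measured with noise at isolated times. Linear Gaussian models are solved exactly by the Kalman recursion. For nonlinear models, the evolution between two measurements has to be approximated.

Following [1], type-I filters approximate the whole conditional law, while type-II filters retain a few statistics, usually a mean and a covariance. We study the type-II predict step and ask how accurately these two moments can be computed from a given number of evaluations of the model.

The closest earlier work is the Wiener-space cubature Kalman filter (WSC-KF) of Snow, Waxman and Levine [2]. It drives each of $N_s$ sigma points along each of $N_c$ Lyons–Victoir paths [3]. Its error is at most a spatial term $\varepsilon$ plus $O(\tau^{(m+1)/2})$. Higher-degree path formulae [4, 5] reduce the second term only. The Taylor moment expansion (TME) [6] reaches any order in $\tau$ at the sigma points, but it requires derivatives of the model and keeps the same spatial term. The deterministic SDE quadratures of [7] are nearly optimal in a different regime, with fixed dimension, nondegenerate noise and cost tending to infinity.

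Our approach expands the initial Gaussian and the dynamics together. The expansion in time is that of TME. Difference approximations of Taylor terms have been used in filtering [8] and in high-dimensional integration [9], and selecting terms of a product rule is the idea behind sparse-grid filters [10]. At lowest order, our discrete generator is a semi-Lagrangian stencil of the kind used in [11]. Our lower bound uses Stroud's squared polynomials [12], in the projection and spectral-tail form that Novak and Sengelen Sevim [13, Prop. 2.3] give for a trigonometric integration problem.

Algorithmically, we nest difference operators along equal-length factors of the diffusion matrix, and we retain terms according to the spectrum of $P$. We call the result the generator cubature Kalman filter (GC-KF). To our knowledge, the two-sided, dimension-free estimate that it satisfies is new.

Write $d_x$ and $d_b$ for the state and noise dimensions, and $h=\tau+\operatorname{tr}P$. The gains over [2] are as follows.

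1. *An explicit total error.* For $C^\ell$ coefficients satisfying the growth conditions of Assumption 1, Theorem 1 bounds the spatial and temporal errors together. Global Lipschitz continuity is not needed, and the dimensions do not enter the constants.
2. *A matching lower bound.* For $h\le1$, no deterministic method avoids the term $\tau T(n)$. For budgets small compared with a fixed power of an effective dimension, the whole bound is sharp up to constant factors in error and cost (Theorem 2).
3. *Higher order at the same order of cost.* For $m\ge3$, the exponent becomes $(m+2)/2$ under the hypotheses of [2]. For odd $m$, $d_b\ge d_x$ and $\ell=m+3$, the total error is $O(\tau h^{(m+3)/2})$, which gains two orders when $\operatorname{tr}P=O(\tau)$. In the worst case, WSC-KF with its usual $2d_x\ge4$ nodes has error at least of order $\tau(\operatorname{tr}P)^2$ for every $m$ (Corollary 3).
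4. *One more order from the same paths.* For $m=3,5$ and one more derivative of the Itô drift, the $N_sN_c$ ODE solves of WSC-KF, taken over a shorter interval, give the exponent $(m+3)/2$ (Proposition 4).

As in [2], all results concern one predict step. Section 2 states the problem and the earlier theorem. Section 3 builds the difference operators, Section 4 defines and analyzes the filter, and Section 5 gives an example. Proofs are in the appendices.

## 2 Continuous-Discrete Nonlinear Filtering

### 2.1 System Dynamics Model

The state $x_t\in\mathbb R^{d_x}$ and the observations $y_k$ satisfy
$$
\mathrm dx_t=f(x_t)\,\mathrm dt+G(x_t)\,\mathrm dW_t,\qquad y_k\sim p(y_k\mid x_{t_k}),\tag{1}
$$
where $W$ is a $d_b$-dimensional Brownian motion and $x_t$ is any weak solution of the Itô equation. Put $a=GG^\top$ and $d=\min(d_x,d_b)$. The generator is
$$
L\psi=D\psi[f]+\tfrac12\sum_{i,j}a_{ij}\,\partial_i\partial_j\psi .
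$$
Vectors carry the Euclidean norm. Matrices carry the trace norm, unless we write $\|\cdot\|_F$ for the smaller Frobenius norm. Derivatives are normed as multilinear maps, and $\langle x\rangle=(1+\|x\|^2)^{1/2}$.

**Assumption 1 (Smoothness, One-Sided Growth).** For an integer $\ell\ge3$, the maps $f$ and $a$ are $C^\ell$. There are $M,\nu\ge1$ such that, for all $x$ and $0\le i\le\ell$,
$$
\|D^if(x)\|+\|D^ia(x)\|\le M\langle x\rangle^\nu,\qquad x^\top f(x)\le M\langle x\rangle^2,\qquad \operatorname{tr}a(x)\le M\langle x\rangle^2 .
$$

The Lorenz, van der Pol and double-well models with additive noise satisfy this for every $\ell$, although their drifts are not globally Lipschitz.

### 2.2 Filtering Equations

**Prediction Step.** Let $\mathcal N(\bar x,P)$ be the filter output at time $t_{k-1}$, and let $\tau=t_k-t_{k-1}$. Reset the clock so that $x_0\sim\mathcal N(\bar x,P)$. The targets are $x_{k|k-1}=\mathbb Ex_\tau$ and $\Sigma_{k|k-1}=\operatorname{Cov}(x_\tau)$. Write $v^{\otimes2}=vv^\top$ and
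$$
g(x)=f(x)(x-\bar x)^\top+(x-\bar x)f(x)^\top+a(x).
$$
Itô's formula and the moment bound (11) below give
$$
x_{k|k-1}=\bar x+\int_0^\tau\mathbb Ef(x_t)\,\mathrm dt,\qquad
\Sigma_{k|k-1}=P+\int_0^\tau\mathbb Eg(x_t)\,\mathrm dt-(x_{k|k-1}-\bar x)^{\otimes2}.\tag{2}
$$

**Update Step.** The predicted Gaussian is combined with $y_k$ by a Kalman or sigma-point update. Our results do not depend on this choice.

**Prediction by Wiener Cubature.** Let $V_1,\dots,V_{d_b}$ be the columns of $G$, and let $V_0=f-\frac12\sum_iDV_i[V_i]$. The hypothesis of [2] is:

> $(\mathrm S_m)$ The fields $V_0,\dots,V_{d_b}$ are globally Lipschitz and $C^{m+1}$, and their derivatives up to order $m+1$ grow at most polynomially.

Under $(\mathrm S_m)$ the $DV_i$ are bounded, so $f$ grows at most linearly. Hence, for $m\ge3$, $(\mathrm S_m)$ implies Assumption 1 with $\ell=m$.

A degree-$m$ Wiener cubature formula consists of bounded-variation paths $w_1,\dots,w_{N_c}$ and weights $\lambda_j>0$. It reproduces the expected iterated Stratonovich integrals of $(t,W)$ of weight at most $m$, where a Brownian index has weight one and a time index has weight two. Let $\Phi_{t,\zeta}(w_j)$ be the endpoint of the ODE $\mathrm dx=V_0\,\mathrm dt+\sum_iV_i\,\mathrm dw_j^i$ started at $\zeta$, with the path transferred to $[0,t]$ by Brownian scaling.

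Given a spatial rule $\{\zeta_i,c_i\}_{i\le N_s}$ with positive weights, WSC-KF returns the mean $\bar x_{k|k-1}$ and covariance $P_{k|k-1}$ of the points $\Phi_{\tau,\zeta_i}(w_j)$ with weights $c_i\lambda_j$. The main theorem of [2] states that, under $(\mathrm S_m)$ and for $\tau\le\tau_0$,
$$
\begin{aligned}
\|\bar x_{k|k-1}-x_{k|k-1}\|&\le\varepsilon_{N_s,x}+C_x\tau^{(m+1)/2},\\
\|P_{k|k-1}-\Sigma_{k|k-1}\|_F&\le\varepsilon_{N_s,\Sigma}+C_\Sigma\tau^{(m+1)/2}.
\end{aligned}\tag{3}
$$
The constants are independent of $\tau$. The terms $\varepsilon_{N_s,x}$ and $\varepsilon_{N_s,\Sigma}$ are the errors that remain when the nodes $\zeta_i$ are propagated by the exact transition law.

## 3 Gaussian and Generator Cubature

Throughout, $J=\lfloor(\ell-1)/2\rfloor\ge1$ and $h=\tau+\operatorname{tr}P$. Lagrange interpolation gives weights $\omega_i$ and $\omega_i'$ such that
$$
\sum_{i=-J}^{J}\omega_i\,r(i)=r''(0)\quad(\deg r\le2J+1),\qquad
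\sum_{i=0}^{J}\omega'_i\,r(i)=r'(0)\quad(\deg r\le J)\tag{4}
$$
for polynomials $r$. The first formula reaches degree $2J+1$ by symmetry. For a vector $v$, set
$$
\delta^2_v\psi(x)=\sum_{i=-J}^J\omega_i\,\psi(x+iv),\qquad \delta_v\psi(x)=\sum_{i=0}^J\omega_i'\,\psi(x+iv).
$$

### 3.1 Spatial Differences

Let $p_1\ge\dots\ge p_{d_x}\ge0$ be the eigenvalues of $P$. We use a corresponding orthonormal eigenbasis $e_1,\dots,e_{d_x}$ as coordinates. Gaussian averages expand in the operators $\Delta_i=\frac12p_i\partial_i^2$, which we approximate by
$$
A_i=\frac{p_i}{2h}\,\delta^2_{\sqrt h\,e_i}.
$$
The $A_i$ commute, so $A^\alpha=\prod_iA_i^{\alpha_i}$ is well defined for a multi-index $\alpha$.

### 3.2 Generator Differences

**Balanced Factors.** At each $x$, choose vectors $u_1(x),\dots,u_d(x)$ with
$$
a(x)=\frac1d\sum_{b=1}^du_b(x)^{\otimes2},\qquad \|u_b(x)\|^2=\operatorname{tr}a(x).\tag{5}
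$$
The rotations of Bendel and Mickey [14] produce such vectors. Start from any $d$ vectors satisfying the first identity, so that their squared lengths average to $\operatorname{tr}a(x)$. If $u$ is too long and $u'$ is too short, replace them by $u\cos\varphi+u'\sin\varphi$ and $u'\cos\varphi-u\sin\varphi$. This preserves the first identity, and some $\varphi$ gives the first vector the required length. At most $d-1$ rotations are needed.

**Discrete Generator.** We approximate $\tau L$ by
$$
B\psi(x)=\delta_{\tau f(x)}\psi(x)+\frac1{2d}\sum_{b=1}^d\delta^2_{\sqrt\tau\,u_b(x)}\psi(x).
$$
The equal lengths in (5) keep the dimension out of the remainders. The vectors $u_b(x)$ may depend discontinuously on $x$, because the analysis never differentiates $B\psi$.

## 4 Generator Cubature Kalman Filter

### 4.1 Preliminaries

Define
$$
\theta_i=p_i+\frac{\tau}{d}\,\mathbf 1_{\{i\le d\}},\qquad\text{so that}\qquad\sum_i\theta_i=h .
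$$
For an integer budget $n\ge1$, let $T_j(n)$ be the sum of the numbers $\theta^\alpha=\prod_i\theta_i^{\alpha_i}$, $|\alpha|=j$, after the $n$ largest have been deleted. Put
$$
T(n)=\sum_{j=1}^JT_j(n).
$$
In particular, $T(n)=0$ when $n\ge\binom{d_x+J-1}{J}$.

### 4.2 GC-KF Algorithm

**Term Selection.** For each $0\le j\le J$, take the $n$ multi-indices of degree $j$ with the largest $\theta^\alpha$, or all of them if there are fewer. Ties are broken arbitrarily. Call the resulting set $\mathcal S$.

For a word $b\in\{1,\dots,d\}^q$, let $[b]$ be the multi-index that counts its letters. Let $\Lambda$ be the set of pairs $(\alpha,q)$ with $|\alpha|+q\le J$ such that $\alpha+[b]\in\mathcal S$ for at least half of the $d^q$ words $b$.

**Predict Step.** For $\psi=f$ and $\psi=g$, compute
$$
I\psi=\tau\sum_{(\alpha,q)\in\Lambda}\frac{(A^\alpha B^q\psi)(\bar x)}{\alpha!\,(q+1)!},\tag{6}
$$
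and return
$$
\bar x_{k|k-1}=\bar x+If,\qquad P_{k|k-1}=\big[P+Ig-(If)^{\otimes2}\big]_+ .\tag{7}
$$
Here $[\,\cdot\,]_+$ replaces negative eigenvalues by zero.

**Nodewise Variant.** A prescribed spatial rule $\{\zeta_i,c_i\}$ can also be retained. Run the predict step from each point mass $\zeta_i$, with $P=0$ and $n=d^J$, to obtain $\hat\mu_i$ and $\hat\Sigma_i$. Then return
$$
\bar x_{k|k-1}=\sum_ic_i\hat\mu_i,\qquad P_{k|k-1}=\sum_ic_i\big[\hat\Sigma_i+(\hat\mu_i-\bar x_{k|k-1})^{\otimes2}\big].\tag{8}
$$

### 4.3 GC-KF Analysis

**Specification 1.** An *evaluation* returns $(f(x),G(x))$ at one point $x$. Constants written $C_\ell$, $c_{\ell,j}$ and so on are positive and depend only on their subscripts. Put $R=1+\|\bar x\|+h$. The *effective dimension* is $\rho=h/\theta_1\in[1,d_x]$. Let $\mathcal F_\ell$ be the set of drifts $f\in C_b^\infty$ with $\|D^if(x)\|\le1$ for all $x$ and $0\le i\le\ell$.

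**Theorem 1 (GC-KF Error Bound).** *Let Assumption 1 hold, and fix $\tau_0>0$. There are $C$ and $\gamma$, depending only on $(\ell,M,\nu,\tau_0)$, with the following property. For all $\bar x$, $P\succeq0$, $\tau\in(0,\tau_0]$ and $n\ge1$, the predict step (6)–(7) uses at most $C_\ell n$ evaluations, and*
$$
\|\bar x_{k|k-1}-x_{k|k-1}\|+\|P_{k|k-1}-\Sigma_{k|k-1}\|_F\le CR^\gamma\,\tau\big(T(n)+h^{\ell/2}\big).\tag{9}
$$

**Theorem 2 (Lower Bound).** *Fix $\ell\ge3$, $n\ge1$, and any $\bar x$, $P$, $\tau$ with $h\le1$. There is a constant matrix $G$ with $\operatorname{tr}a=1$ such that every deterministic, possibly adaptive, method using at most $n$ evaluations satisfies*
$$
\sup_{f\in\mathcal F_\ell}\|\bar x_{k|k-1}-x_{k|k-1}\|\ge c_\ell\,\tau\,T(n).
$$
*If also $n\le\rho^j/(2\,j!)$ for some integer $j\ge1$, the supremum is at least $c_{\ell,j}\,\tau\big(T(n)+h^{\ell/2}\big)$.*

The models in Theorem 2 satisfy Assumption 1 with $M=2$ and $\nu=1$, and they satisfy $(\mathrm S_m)$ for every $m$. Their class is translation invariant, so we may take $\bar x=0$ and $R\le2$. The two theorems therefore match separately for each covariance $P$, in the stated range of budgets.

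The proofs are in Appendix B. Theorem 1 rests on a telescoping comparison of difference and differential operators (Lemma 6). Theorem 2 rests on a drift that vanishes at every evaluation point (Lemma 8).

In the comparison below, we charge WSC-KF only one evaluation for each of its $N_sN_c$ ODE solves.

**Corollary 3 (Comparison to WSC-KF).** *Let $m\ge3$ and $\tau\le\tau_0$, and let $N_c$ be the size of any degree-$m$ Wiener cubature formula.*

*(a) Under $(\mathrm S_m)$, the nodewise variant with $\ell=m$ uses at most $C_mN_sN_c$ evaluations. It satisfies (3) with the same spatial terms and with exponent $(m+2)/2$. Under Assumption 1 with $\ell=m+1$, the variant with that $\ell$ has exponent $(m+3)/2$ and the same order of cost.*

*(b) Let $m$ be odd, let $N_s\ge d_x$, and let Assumption 1 hold with $\ell=m+3$. With $n=d_xd^{(m-1)/2}$, GC-KF uses at most $C_mN_sN_c$ evaluations, and its total error is at most*
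$$
CR^\gamma\,\tau\Big(h^{(m+3)/2}+\big(\textstyle\sum_{i>d}p_i\big)^2\Big).
$$
*The last sum is empty when $d_b\ge d_x$.*

*(c) Let $\ell\ge3$, $d_x\ge2$ and $h\le1$, and let $P$ be a multiple of the identity. There is a model with $G=0$ and $f\in\mathcal F_\ell$ on which WSC-KF, with the $2d_x$ equally weighted nodes $\bar x\pm\sqrt{\operatorname{tr}P}\,e_i$, has mean error $\varepsilon_{N_s,x}\ge c_\ell\,\tau(\operatorname{tr}P)^2$ for every $m$.*

Part of the gain comes from the time integral in (2), and that part is also available with Wiener cubature paths.

**Proposition 4 (Same Paths, Higher Order).** *Let $m\ge3$ be odd. Assume $(\mathrm S_m)$, and Assumption 1 with $\ell=m+1$. Let $\{r_l,\beta_l\}$ be a quadrature rule on $[0,1]$ that is exact to degree $(m-1)/2$. In the nodewise variant, replace (6) at each node $\zeta$ by*
$$
I\psi=\tau\sum_l\beta_l\sum_{j=1}^{N_c}\lambda_j\,\psi\big(\Phi_{r_l\tau,\zeta}(w_j)\big).\tag{10}
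$$
*Then (3) holds with exponent $(m+3)/2$. For $m=3,5$, the nodes $(0,\frac23)$ and weights $(\frac14,\frac34)$ are admissible and require exactly $N_sN_c$ ODE solves.*

For additive noise $f=V_0$, so the second assumption already follows from $(\mathrm S_m)$.

### 4.4 Discussion. Evaluation Complexity

**Cost of a Given Order.** Theorem 1 attains error $O(\tau h^{\ell/2})$ with $O(d_x^J)$ evaluations, whatever the number of Brownian motions. At least $\binom{d_x+J-1}{J}$ evaluations are necessary. With fewer, the choice $P=(\tau/d_x)\mathrm{Id}$ gives $T(n)\ge(\tau/d_x)^J$. Since $J<\ell/2$, Theorem 2 then excludes that rate as $\tau\to0$.

For $\ell=4$ and $n=d_x$, formula (6) is
$$
I\psi=\tau\Big(\psi+\sum_iA_i\psi+\tfrac12B\psi\Big)(\bar x).
$$
It has error $O(\tau(\operatorname{tr}P)^2+\tau^3)$ and uses at most $2d_x+2d+2$ evaluations. By (15) below, WSC-KF with $m=5$ and $2d_x$ nodes needs at least $d_x(d_b+1)(d_b+2)$ ODE solves. At $d_x=d_b=40$, these counts are $162$ and $68{,}880$.

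**Derivative Information.** Suppose that one query reveals the coefficients on a whole affine subspace of dimension $\kappa$. This covers any single mixed directional derivative of order at most $\kappa$. The tensors $z^{\otimes j}$ from such a subspace span at most $(\kappa+1)^j$ dimensions. The proof of Theorem 2 therefore still gives the lower bound $c_\ell\tau T((\kappa+1)^Jn)$. In particular, it applies to TME when each partial derivative counts as a query.

**Limitations.** We count evaluations, not arithmetic operations. GC-KF also diagonalizes $P$ and forms $GG^\top$ at each point. If $G$ is available only through matrix-vector products, its count is multiplied by $d_b$. The weights in (6) are signed, although their absolute values sum to at most $C_\ell\tau$. Theorem 2 does not cover randomized filters.

## 5 Worked Example

The test system of [2] is
$$
\mathrm dx^{(1)}=\mathrm dW^{(1)},\qquad \mathrm dx^{(2)}=\sin(x^{(1)})\,\mathrm dW^{(2)},\qquad x_0=(1,0).
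$$
Balanced factors are $u_{1,2}=(1,\pm\sin x^{(1)})$, and $g_{22}=\frac12(1-\cos2x^{(1)})$. The function $\cos2x^{(1)}$ is an eigenfunction of $\tau L$ with eigenvalue $-2\tau$, and of $B$ with eigenvalue $z_J=\frac12\sum_i\omega_i\cos(2i\sqrt\tau)$. With all terms retained, the exact and predicted variances of $x^{(2)}_\tau$ are therefore
$$
\frac\tau2\Big(1-\cos(2)\sum_{q\ge0}\frac{(-2\tau)^q}{(q+1)!}\Big)
\qquad\text{and}\qquad
\frac\tau2\Big(1-\cos(2)\sum_{q=0}^J\frac{z_J^q}{(q+1)!}\Big)
$$
for small $\tau$.

For $J=1$, we have $z_1=-2\tau+\frac23\tau^2+O(\tau^3)$. Five evaluations give the error $\frac16\cos(2)\,\tau^3+O(\tau^4)$, which is the order of WSC-KF with $m=5$. For $J=2$, we have $z_2=-2\tau+\frac{16}{45}\tau^3+O(\tau^4)$, and the error is $-\frac{23}{90}\cos(2)\,\tau^4+O(\tau^5)$. These orders agree with (9) for $\ell=4$ and $\ell=6$.

## 6 Conclusion

For smooth models with one-sided growth, GC-KF replaces the decomposition (3) by an explicit bound on the whole error of a predict step. It reaches a higher order than (3) at the order of cost of WSC-KF. When $\tau+\operatorname{tr}P\le1$, no deterministic method can avoid the spectral term in this bound. We have not analyzed the accumulation of error over many updates, or the error of the Gaussian closure itself.

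## Appendix A. Supporting Results

Lemmas 5–7 support the upper bounds, and Lemma 8 supports the lower bounds.

In Lemmas 5 and 6, Assumption 1 holds and $\tau\le\tau_0$. The constants $C$ and $\gamma$ may change from line to line, but they depend only on $(\ell,M,\nu,\tau_0)$. We write $X\lesssim Y$ for $X\le CR^\gamma Y$. For a vector- or matrix-valued function, $\psi=\mathcal O_j(\eta)$ means that $\psi\in C^j$ and
$$
\|D^i\psi(x)\|\le C(R\langle x\rangle)^\gamma\,\eta\qquad\text{for all }x\text{ and }0\le i\le j .
$$
For $j=0$, only the bound is required, and not continuity. Both $f$ and $g$ are $\mathcal O_\ell(1)$.

If $H$ is bilinear and $S$ is a symmetric matrix, diagonalizing $S$ gives $\|\sum_{i,j}S_{ij}H[e_i,e_j]\|\le\|H\|\,\|S\|$. By the Leibniz rule, $\psi=\mathcal O_j(\eta)$ therefore implies $L\psi=\mathcal O_{j-2}(\eta)$ for $2\le j\le\ell$.

**Lemma 5 (Joint Expansion).** *If $\psi=\mathcal O_\ell(1)$ and $0\le t\le\tau$, then*
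$$
\Big\|\mathbb E\psi(x_t)-\sum_{|\alpha|+q\le J}\frac{t^q}{\alpha!\,q!}\,(\Delta^\alpha L^q\psi)(\bar x)\Big\|\lesssim h^{\ell/2}.
$$

**Proof.** *Moments.* Write $x_0=\bar x+\sum_i\sqrt{p_i}\,\xi_ie_i$ with independent standard normal $\xi_i$. For $r\ge1$, Minkowski's inequality applied to $\sum_ip_i\xi_i^2$ gives $\mathbb E\|x_0-\bar x\|^{2r}\le C_rh^r$. Also,
$$
L\langle x\rangle^{2r}=r\langle x\rangle^{2r-2}(2x^\top f+\operatorname{tr}a)+2r(r-1)\langle x\rangle^{2r-4}x^\top ax\le Mr(2r+1)\langle x\rangle^{2r}.
$$
Apply Itô's formula up to the exit time from a ball, then Gronwall's inequality and Fatou's lemma. This yields
$$
\sup_{t\le\tau}\mathbb E\langle x_t\rangle^{2r}\le C_r\,e^{Mr(2r+1)\tau_0}R^{2r}.\tag{11}
$$
Consequently, Dynkin's formula holds for every $\mathcal O_2(1)$ function. By the Itô isometry, $\mathbb E\|x_u-x_0\|^2\lesssim u$ for $u\le\tau$.

*Expansion in time.* Put $\chi=L^J\psi=\mathcal O_{\ell-2J}(1)$. Applying Dynkin's formula $J$ times gives
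$$
\mathbb E\psi(x_t)=\sum_{q=0}^J\frac{t^q}{q!}\,\mathbb EL^q\psi(x_0)+\int_0^t\frac{(t-u)^{J-1}}{(J-1)!}\,\mathbb E[\chi(x_u)-\chi(x_0)]\,\mathrm du .
$$
If $\ell-2J=2$, one more application shows that the last expectation has norm $\lesssim u$. If $\ell-2J=1$, the mean value inequality, Cauchy–Schwarz and (11) show that it has norm $\lesssim\sqrt u$. In both cases the integral has norm $\lesssim\tau^{\ell/2}$.

*Expansion in space.* Expand $L^q\psi=\mathcal O_{\ell-2q}(1)$ about $\bar x$ to degree $\ell-2q-1$. By Cauchy–Schwarz and the Gaussian moment bound, the expected remainder at $x_0$ has norm $\lesssim h^{\ell/2-q}$.

Monomials with an odd exponent have mean zero, and $\mathbb E\xi^{2\alpha}/(2\alpha)!=1/(2^{|\alpha|}\alpha!)$. Moreover, $2|\alpha|\le\ell-2q-1$ is equivalent to $|\alpha|+q\le J$. The Taylor polynomial therefore has mean $\sum_{|\alpha|\le J-q}(\Delta^\alpha L^q\psi)(\bar x)/\alpha!$. Multiply by $t^q/q!$, use $t\le h$, and sum over $q$. ∎

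**Lemma 6 (Nested Differences).** *If $\psi=\mathcal O_\ell(1)$ and $|\alpha|+q\le J$, then*
$$
\|(A^\alpha B^q\psi)(\bar x)\|\lesssim(p/h)^\alpha,\qquad
\big\|(A^\alpha B^q\psi-\Delta^\alpha(\tau L)^q\psi)(\bar x)\big\|\lesssim(p/h)^\alpha h^{\ell/2}.
$$

**Proof.** Let $(X,Y,\pi)$ be either $(A_i,\Delta_i,p_i/h)$ or $(B,\tau L,1)$. We claim that, for $2\le j\le\ell$,
$$
\begin{aligned}
\chi=\mathcal O_0(\eta)&\ \Longrightarrow\ X\chi=\mathcal O_0(\pi\eta),\\
\chi=\mathcal O_j(\eta)&\ \Longrightarrow\ Y\chi=\mathcal O_{j-2}(\pi h\eta),\\
\chi=\mathcal O_j(\eta)&\ \Longrightarrow\ (X-Y)\chi=\mathcal O_0(\pi h^{j/2}\eta).
\end{aligned}\tag{12}
$$
By (5) and Assumption 1, every point $y$ on a segment joining $x$ to one of its stencil points satisfies $\langle y\rangle\le CR\langle x\rangle^\nu$. The absolute values of the weights of $X$ sum to at most $C_\ell\pi$. This proves the first line. The second follows from the definition of $\Delta_i$, the bound on $L$ above, and $\tau\le h$.

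For the third line, Taylor's theorem and (4) give
$$
\begin{aligned}
\|\delta_v^2\chi(x)-D^2\chi(x)[v,v]\|&\le C_\ell\|v\|^j\sup_{|t|\le J}\|D^j\chi(x+tv)\|,\\
\|\delta_v\chi(x)-D\chi(x)[v]\|&\le C_\ell\|v\|^{j'}\sup_{|t|\le J}\|D^{j'}\chi(x+tv)\|,
\end{aligned}
$$
where $j'=\lceil j/2\rceil$. Indeed, the Taylor polynomials have degrees $j-1\le2J+1$ and $j'-1\le J$. When $j=2$, the differences annihilate these polynomials, and the derivative terms on the left are themselves bounded by the right sides.

Apply the first estimate with $v=\sqrt h\,e_i$ or $v=\sqrt\tau\,u_b(x)$, and the second with $v=\tau f(x)$. By (5),
$$
L\chi=D\chi[f]+\frac1{2d}\sum_bD^2\chi[u_b,u_b],\qquad\|u_b(x)\|^2\le M\langle x\rangle^2 .
$$
Since $\tau^{j'}\le Ch^{j/2}$, this proves (12).

The first assertion of the lemma follows by iterating the first line of (12). For the second, put $r=|\alpha|+q$ and write the two products as $X_1\cdots X_r$ and $Y_1\cdots Y_r$. Then
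$$
X_1\cdots X_r-Y_1\cdots Y_r=\sum_{i=1}^rX_1\cdots X_{i-1}(X_i-Y_i)Y_{i+1}\cdots Y_r .
$$
By the second line of (12),
$$
Y_{i+1}\cdots Y_r\psi=\mathcal O_{\ell-2(r-i)}(\pi_{i+1}\cdots\pi_r\,h^{r-i}),\qquad \ell-2(r-i)\ge3 .
$$
Apply the third line once, and then the first line $i-1$ times. Each summand applied to $\psi$ is $\mathcal O_0(\pi_1\cdots\pi_rh^{\ell/2})$, and $\pi_1\cdots\pi_r=(p/h)^\alpha$. ∎

**Lemma 7 (Selection).** *With $K=(J+1)^J$,*
$$
\sum_{(\alpha,q)\in\Lambda}d^q\le2K(Jn+1),\qquad
\sum_{\substack{|\alpha|+q\le J\\(\alpha,q)\notin\Lambda}}p^\alpha\tau^q\le2K\,T(n).
$$

**Proof.** Fix a multi-index $\alpha'$ with $|\alpha'|\le J$. In a representation $\alpha'=\alpha+[b]$, the word $b$ determines $\alpha$, and its letters lie in the support of $\alpha'$. There are thus at most $\sum_{q\le J}J^q\le K$ representations.

For a retained pair, at least $d^q/2$ words satisfy $\alpha+[b]\in\mathcal S$. Since $|\mathcal S|\le Jn+1$, the first bound follows.

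For a discarded pair, more than $d^q/2$ words satisfy $\alpha+[b]\notin\mathcal S$. Every word satisfies $p^\alpha(\tau/d)^q\le\theta^{\alpha+[b]}$. Hence
$$
p^\alpha\tau^q\le2\sum_{b:\ \alpha+[b]\notin\mathcal S}\theta^{\alpha+[b]}.
$$
Summing over discarded pairs counts each term of $T(n)$ at most $K$ times. ∎

**Lemma 8 (Hidden Drift).** *Let $\bar x=0$ and $\tau\le1$. Let $G$ be constant with $a$ diagonal, put $\vartheta_i=p_i+\tau a_{ii}$, and let $\sigma\in(0,1]$ satisfy $\sum_i\vartheta_i\le\sigma^2$. Let $j\ge1$, and let $Z\subset\mathbb R^{d_x}$ be a set whose tensors $z^{\otimes j}$ span at most $n$ dimensions. Then some $f\in\mathcal F_\ell$ vanishes on $Z$ and satisfies*
$$
\|\mathbb Ex_\tau\|\ge c_{\ell,j}\,\tau\,\sigma^{\ell-2j}\,T_j^\vartheta(n),
$$
*where $T_j^\vartheta$ is defined like $T_j$, with $\vartheta$ in place of $\theta$.*

**Proof.** *Construction.* In the Euclidean space of symmetric $j$-tensors, let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\{z^{\otimes j}:z\in Z\}$. Set
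$$
F(z)=\|\Pi z^{\otimes j}\|^2e^{-\|z\|^2/2}.
$$
The first factor is the diagonal of a $2j$-linear form of norm at most one. Its $i$th derivative therefore has norm at most $(2j)^i\langle z\rangle^{2j}$. The $i$th derivative of the second factor has norm at most $C_i\langle z\rangle^ie^{-\|z\|^2/2}$. Hence $F\in C_b^\infty$, and $\|D^iF\|\le C_{\ell,j}$ for $i\le\ell$. With this constant, define
$$
\phi(x)=C_{\ell,j}^{-1}\,\sigma^\ell F(x/\sigma),\qquad f=\phi\,e_1 .
$$
Then $f\in\mathcal F_\ell$ and $f$ vanishes on $Z$. The function $\phi$ is nonnegative and $1$-Lipschitz.

*Reduction to a Gaussian integral.* Let $X_t=x_0+GW_t$ and $U_t=\int_0^t\phi(x_u)\,\mathrm du$, so that $x_t=X_t+U_te_1$. Since $U$ is nondecreasing, $\phi(x_t)\ge\phi(X_t)-U_\tau$ for $t\le\tau$. Integrating in $t$ and using $\tau\le1$ gives
$$
\|\mathbb Ex_\tau\|=\mathbb EU_\tau\ge\frac12\int_0^\tau\mathbb E\phi(X_t)\,\mathrm dt.\tag{13}
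$$
For $t\in[\tau/2,\tau]$, the coordinates of $X_t/\sigma$ are independent centered Gaussians. Their variances satisfy $v_i\ge\vartheta_i/(2\sigma^2)$ and $\sum_iv_i\le1$. Let $Y$ have independent centered Gaussian coordinates with variances $w_i=v_i/(1+v_i)\ge\vartheta_i/(4\sigma^2)$. Absorbing the exponential factor into the Gaussian law gives
$$
\mathbb EF(X_t/\sigma)=\prod_i(1+v_i)^{-1/2}\;\mathbb E\|\Pi Y^{\otimes j}\|^2\ge e^{-1/2}\,\mathbb E\|\Pi Y^{\otimes j}\|^2.\tag{14}
$$

*Spectral tail.* The symmetric tensors have an orthonormal basis $\{E_\alpha\}_{|\alpha|=j}$ with $\langle E_\alpha,z^{\otimes j}\rangle=\sqrt{j!/\alpha!}\,z^\alpha$. Write $Y_i=\sqrt{w_i}\,\xi_i$ with $\xi$ standard normal. Each $\xi^\alpha$ equals the Hermite polynomial $H_\alpha(\xi)$ plus terms of degree below $j$. The $H_\alpha$ are orthogonal to one another and to all such terms, and $\mathbb EH_\alpha^2=\alpha!$. Thus, for $u=\sum_\alpha u_\alpha E_\alpha$,
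$$
\mathbb E\langle u,Y^{\otimes j}\rangle^2\ge j!\sum_\alpha u_\alpha^2w^\alpha .
$$
Summing over an orthonormal basis of the range of $\Pi$ gives
$$
\mathbb E\|\Pi Y^{\otimes j}\|^2\ge(4\sigma^2)^{-j}\sum_\alpha\|\Pi E_\alpha\|^2\vartheta^\alpha .
$$
The numbers $1-\|\Pi E_\alpha\|^2$ lie in $[0,1]$ and sum to $\dim\ker\Pi\le n$. So $\sum_\alpha(1-\|\Pi E_\alpha\|^2)\vartheta^\alpha$ is at most the sum of the $n$ largest $\vartheta^\alpha$. It follows that $\sum_\alpha\|\Pi E_\alpha\|^2\vartheta^\alpha\ge T_j^\vartheta(n)$. Combining this with (13) and (14) proves the lemma. ∎

## Appendix B. Main Result Proofs

**Proof of Theorem 1.** *Evaluation Count.* Each $A_i$ uses at most $2J+1$ points. Applying $B$ at $x$ requires $(f(x),G(x))$ and uses at most $1+J+2Jd\le(3J+1)d$ points, including $x$ itself. The term $(\alpha,q)$ of (6) therefore needs at most $(3J+1)^Jd^q$ evaluations, for $f$ and $g$ together. By Lemma 7, the total is at most $C_\ell n$.

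*Mean Bound.* Let $\psi$ be $f$ or $g$. Integrating Lemma 5 over $[0,\tau]$ gives
$$
\Big\|\int_0^\tau\mathbb E\psi(x_t)\,\mathrm dt-\tau\sum_{|\alpha|+q\le J}\frac{(\Delta^\alpha(\tau L)^q\psi)(\bar x)}{\alpha!\,(q+1)!}\Big\|\lesssim\tau h^{\ell/2}.
$$
Each numerator has norm $\lesssim p^\alpha\tau^q$. By Lemma 7, deleting the pairs outside $\Lambda$ adds an error $\lesssim\tau T(n)$.

Since $\sum_ip_i\le h$, we have $\sum_{(\alpha,q)\in\Lambda}(p/h)^\alpha\le(J+1)^2$. By Lemma 6, replacing the remaining numerators by $(A^\alpha B^q\psi)(\bar x)$ adds an error $\lesssim\tau h^{\ell/2}$. Therefore
$$
\Big\|I\psi-\int_0^\tau\mathbb E\psi(x_t)\,\mathrm dt\Big\|\lesssim\tau\big(T(n)+h^{\ell/2}\big).
$$
By (2), the case $\psi=f$ is the mean bound.

*Covariance Bound.* Put $v=x_{k|k-1}-\bar x$. By (11), $\|v\|\lesssim\tau$. By the first assertion of Lemma 6, $\|If\|\lesssim\tau$. The map $[\,\cdot\,]_+$ is the Frobenius projection onto the convex cone of positive semidefinite matrices. It is nonexpansive and fixes $\Sigma_{k|k-1}$. Hence (2) and (7) give
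$$
\|P_{k|k-1}-\Sigma_{k|k-1}\|_F\le\Big\|Ig-\int_0^\tau\mathbb Eg(x_t)\,\mathrm dt\Big\|+\big(\|If\|+\|v\|\big)\|If-v\|.
$$
Both terms are $\lesssim\tau(T(n)+h^{\ell/2})$. ∎

**Proof of Theorem 2.** Translate so that $\bar x=0$. Let the first $d$ columns of $G$ be $e_1/\sqrt d,\dots,e_d/\sqrt d$, and let any others be zero. Then $\operatorname{tr}a=1$, and $\vartheta=\theta$ in Lemma 8.

Run the method on $f=0$, and let $Z$ be its set of evaluation points. The drift given by Lemma 8 produces the same answers on $Z$, hence the same sequence of queries and the same output. For $f=0$ the true mean is zero. For one of these two drifts, the error is therefore at least
$$
\tfrac12c_{\ell,j}\,\tau\,\sigma^{\ell-2j}\,T_j(n).
$$
This holds for every $j\ge1$ and every $\sigma$ with $h\le\sigma^2\le1$.

For the first assertion, take $\sigma=1$ and choose $j\le J$ with $T_j(n)\ge T(n)/J$.

For the second, the multinomial theorem gives $\sum_{|\alpha|=j}\theta^\alpha\ge h^j/j!$. If $n\le\rho^j/(2\,j!)$, then
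$$
T_j(n)\ge\frac{h^j}{j!}-n\theta_1^j\ge\frac{h^j}{2\,j!}.
$$
The choice $\sigma^2=h$ now gives a lower bound $c_{\ell,j}\tau h^{\ell/2}$. Average this bound with the first one. ∎

**Proof of Corollary 3.** A product of at most $m$ path increments is a sum of iterated integrals of weight at most $m$. The increments of a degree-$m$ formula therefore integrate polynomials of degree at most $m$ exactly against a nondegenerate Gaussian law on $\mathbb R^{d_b}$. No nonzero polynomial of degree at most $\lfloor m/2\rfloor$ can vanish at all these increments, since its square has positive mean. This is Stroud's argument [12], and it gives
$$
N_c\ge\binom{d_b+\lfloor m/2\rfloor}{\lfloor m/2\rfloor}\ge\frac{d^{\lfloor m/2\rfloor}}{\lfloor m/2\rfloor!}.\tag{15}
$$

(a) For $\ell\in\{m,m+1\}$ we have $J\le\lfloor m/2\rfloor$. By (15), the cost is at most $C_\ell N_sd^J\le C_mN_sN_c$.

At a point mass, $h=\tau$ and only $\theta_1,\dots,\theta_d$ are nonzero, so $T(d^J)=0$. By Theorem 1, $\hat\mu_i$ and $\hat\Sigma_i$ are within $O(\tau^{1+\ell/2})$ of the exact conditional moments at $\zeta_i$. By (11), those moments are bounded for $\tau\le\tau_0$.

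The expressions in (8) are polynomial in $(\hat\mu_i,\hat\Sigma_i)_i$, hence Lipschitz on bounded sets. They are therefore within $O(\tau^{1+\ell/2})$ of their values at the exact conditional moments. By definition, those values are at distances $\varepsilon_{N_s,x}$ and $\varepsilon_{N_s,\Sigma}$ from the targets.

(b) Here $J=(m+1)/2$ and $n=d_xd^{J-1}$, so the cost follows from (15). For $1\le j\le J$, at most $d_xd^{j-1}\le n$ monomials of degree $j$ contain at most one factor $\theta_i$ with $i>d$. For $j=1$ there are no other monomials. For $j\ge2$ the others sum to at most $(\sum_{i>d}p_i)^2h^{j-2}$. Thus $T(n)\lesssim(\sum_{i>d}p_i)^2$, and (9) gives the claim.

(c) Translate so that $\bar x=0$. The tensors $z^{\otimes2}$ of the nodes span at most $d_x$ dimensions. Apply Lemma 8 with $G=0$, $j=2$, $\sigma=1$ and $n=d_x$. The drift vanishes at the nodes, so they do not move. WSC-KF returns mean zero, and so does exact propagation of its nodes. On the other hand,
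$$
T_2^\vartheta(d_x)=\binom{d_x}{2}\Big(\frac{\operatorname{tr}P}{d_x}\Big)^2\ge\frac{(\operatorname{tr}P)^2}{4},
$$
so the true mean has norm at least $c_\ell\tau(\operatorname{tr}P)^2$. ∎

**Proof of Proposition 4.** Here $m=2J+1$. Fix a node $\zeta$, and let $\psi$ be $f$ or $g$, with $\bar x=\zeta$. Then $\psi\in C^{m+1}$. Constants in this proof may depend on the model, the nodes and the cubature formulae.

The paths on $[0,t]$ have length $O(\sqrt t)$. By Gronwall's inequality, the ODE solutions stay in a bounded set for $t\le\tau_0$. Iterating the chain rule expands $\psi(\Phi_{t,\zeta}(w_j))$ in iterated integrals of weight at most $m$, with coefficients $V_{i_1}\cdots V_{i_r}\psi(\zeta)$. The remainder is a finite sum of iterated integrals of length at most $m+1$ and weight at least $m+1$, with bounded integrands. It is therefore $O(t^{J+1})$.

The expected signature of $(t,W)$ is the tensor exponential
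$$
\exp\Big(t\big(\epsilon_0+\tfrac12\textstyle\sum_i\epsilon_i\otimes\epsilon_i\big)\Big),
$$
where $\epsilon_0,\dots,\epsilon_{d_b}$ is the standard basis [3]. Since $L=V_0+\frac12\sum_iV_i^2$, the cubature property gives
$$
\sum_j\lambda_j\psi(\Phi_{t,\zeta}(w_j))=\sum_{q=0}^J\frac{t^q}{q!}L^q\psi(\zeta)+O(t^{J+1}).
$$
By Lemma 5 with $P=0$ and $\ell=2J+2$, the same polynomial is within $O(\tau^{J+1})$ of $\mathbb E\psi(x_t)$ on $[0,\tau]$. The time quadrature integrates this polynomial exactly. Hence (10) differs from $\int_0^\tau\mathbb E\psi(x_t)\,\mathrm dt$ by $O(\tau^{J+2})=O(\tau^{(m+3)/2})$.

The covariance step in the proof of Theorem 1, followed by the argument for Corollary 3(a), gives (3) with this exponent. Finally, the rule with nodes $(0,\frac23)$ and weights $(\frac14,\frac34)$ integrates $1$, $t$ and $t^2$ exactly, and its node at $0$ requires no ODE solve. ∎
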